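# The Script Complexity of Universally Composable Fairness with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friolo, Massacci, Ngo and Venturi gave a financially fair $n$-party penalty protocol that writes $O(n\lambda)$ bits to the ledger, whatever the output length $m$. Its simulator rewinds, and they asked whether the same efficiency is compatible with universal composability (UC), with or without random oracles. We give three answers, for static corruptions and, as in their work, with ideal access to unfair computation.

- Without random oracles, signatures, encryption and a simple stateful contract give a financially fair UC protocol whose *expected* script complexity is $O(n\lambda)+nm/r$ against every efficient adversary. It uses $O(1)$ on-chain rounds and $O(r)$ off-chain rounds, and its simulation error is negligible.
- With a programmable random oracle that is never evaluated inside a circuit, their primitives give a financially fair UC protocol with *worst-case* script complexity $O(n\lambda)$. Its on-chain part is theirs, unchanged.
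- Without a programmable oracle, every UC protocol for $m$-bit XOR over a deterministic public ledger writes more than $m-\lambda$ bits in the worst case. With $r$ off-chain rounds it can be forced to write about $n(m-\lambda)/(r+1)$ bits in expectation.

## I. Introduction

A multi-party computation (MPC) is *cryptographically fair* if the adversary cannot learn the output while denying it to the honest parties. Cleve [2] showed that this is in general unattainable against a dishonest majority. *Penalty protocols* [3], [4] offer a substitute: deposits are placed on a ledger, and an adversary who withholds the output pays every honest party.

Friolo et al. [1] evaluate such protocols by three criteria: security, on-chain efficiency, and *financial fairness*, which asks that all honest parties bear the same discounted cost. The protocols they survey with a UC proof [9] publish shares of the output, so their script complexity grows with its length $m$.

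Their Compact Multi-Lock protocol (CML) encrypts the output and publishes only shares of the key. Their main theorem [1, Thm. 1] states that CML computes any function with penalties against $n-1$ corruptions. The proof rewinds both the adversary and the ledger, so it gives sequential composability only. They leave the following question open, in the plain model and in the random oracle model (ROM):

> *Can a UC-secure penalty protocol have the on-chain efficiency of CML?*

**Our Contribution.** We strengthen that theorem to UC security in two ways, and we show that the first is close to optimal.

*Plain model (Theorem 1).* Assuming signatures and secret-key encryption, we build a financially fair UC protocol with five on-chain rounds and $O(n)$ transactions. Its expected script complexity is $O(n\lambda)+nm/r$ under every efficient attack, using $2r+3$ off-chain rounds. The choice $r=\lceil m/\lambda\rceil$ matches CML in expectation. With $\omega(n\log\lambda)$ further off-chain rounds, the worst case drops to $m+O(n\lambda)$. The protocol uses a stateful, three-stage variant of the multi-lock functionality.

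*Random oracle model (Theorem 2).* With a programmable random oracle, we obtain UC security under the assumptions of CML and with exactly its on-chain part.

*Lower bounds (Theorem 3).* Consider UC protocols for $m$-bit XOR with a deterministic public ledger and no programmable oracle. Worst-case script complexity independent of $m$ is impossible, so the worst-case form of the plain-model question has a negative answer. The expected cost in Theorem 1 is optimal up to a constant factor and an additive $O(n\lambda)$. The worst-case bound $m+O(n\lambda)$ is optimal up to its additive term.

**Summary of Results.** Table I compares the protocols. Its first four rows are as assessed in [1].

*Table I: Comparing penalty protocols.*

| Protocol | Security | Script complexity | Financially fair |
|---|---|---|---|
| Multi-Lock [5] | UC, plain | $O(n^2m)$ | yes |
| Insured MPC [6] | UC, global ROM | $O(nm)$ | yes |
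| Compact Ladder [7] | needs the oracle inside a circuit | $O(n\lambda)$ | no |
| CML [1] | sequential, plain | $O(n\lambda)$ | yes |
| Theorem 1(b), $r=\lceil m/\lambda\rceil$ | UC, plain, stateful contract | $O(n\lambda)$ expected, $m+O(n\lambda)$ always | yes |
| Theorem 2 | UC, programmable ROM | $O(n\lambda)$ always | yes |

**Relation to Earlier Work.** Releasing a short key in place of the output goes back to Gordon et al. [8], and was brought to penalty protocols in [7]. Nakai and Shinagawa [10] reduce rounds and transactions, but still publish output shares. Ishai et al. [17] study the related problem of minimizing an external trusted party that is called once.

Our simulator uses a secret switching round, an idea from complete and partial fairness [11], [12], [13]. In partially fair protocols, an adversary who guesses that round breaks security. Here a correct guess only makes a ledger post longer. Settling disputes by the latest signed state is standard in contract-based protocols [14], and Theorem 2 uses standard cut-and-choose (see [18]). Our lower bound combines a round-by-round argument in the style of Cleve [2] with the counting arguments of Nielsen [15] and Hubáček and Wichs [16]. Counting alone does not suffice here, because off-chain messages may be arbitrarily long.

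## II. Security and Efficiency

### A. Cryptographic Fairness with Penalties

We use the synchronous UC model with coins of [4], [1], with secure point-to-point channels. The adversary is rushing and statically corrupts at most $n-1$ parties. We take it to be the dummy adversary, controlled by a non-uniform polynomial-time environment $\mathsf Z$. We write $h$ for the number of honest parties and $q>0$ for the penalty.

The function $f$ is deterministic and efficiently computable, with fixed-length inputs and a common output $y\in\{0,1\}^m$. All parameters are polynomially bounded in the security parameter $\lambda$, and $n\ge2$.

In the ideal functionality $\mathcal F_f^*$, each honest party submits an input and a deposit, and the deposit is always returned. The simulator $\mathsf S$ may *query* once: it submits the corrupted inputs with $hq$ coins and learns $y$. It then has two choices.

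- It *continues*. The honest parties obtain $y$, and $\mathsf S$ recovers its coins.
- It *aborts*. Each honest party obtains $\bot$ and $q$ coins.

We make the following conventions explicit. There is a fixed last round, and only then do honest parties release their outputs and coins to the environment. A query left unanswered by that round counts as an abort. If there is no query, the honest parties obtain $\bot$. If nobody is corrupted, everybody obtains $y$. Finally, $\mathsf S$ may pay honest parties extra coins of its own. This is needed with the multi-lock functionality below, which pays $q$ per defaulting party. Theorem 1 does not use it.

### B. Security Assumptions

For a randomized function $\tilde f$, the functionality $\mathcal F_{\tilde f}$ computes $\tilde f$ with abort. The adversary sees its own outputs and then decides whether all honest parties receive theirs or all receive $\bot$. As in [1], *plain model* refers to a hybrid model with such a functionality and a ledger, and with no random oracle.

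We use semantically secure secret-key encryption with $\lambda$-bit keys. We use stateless signatures that are existentially unforgeable under chosen-message attacks, with deterministic verification. Both schemes are perfectly correct and have fixed-length outputs. In Section IV we also use perfectly binding, computationally hiding commitments. All secret sharing is $n$-out-of-$n$ XOR sharing.

Commitments to keys, their openings, verification keys and signatures are counted as $O(\lambda)$ bits. For schemes built from general assumptions, such as signatures from one-way functions [19], this term becomes a fixed polynomial in $\lambda$ that does not depend on $m$.

### C. On-chain and Off-chain Efficiency

Let $B_i$ be the string encoding all messages that the ledger accepts from $\mathsf P_i$, with their round numbers and coin amounts. The *script complexity* of an execution is $\sum_i|B_i|$, corrupted parties included. The fixed program of the ledger is not counted. A rejected message, such as a request in a failed lock, has no effect, and coins attached to it are returned. A call to $\mathcal F_{\tilde f}$ counts as one off-chain round.

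### D. Financial Fairness and Escrow

Suppose that $\mathsf P_i$ deposits $d_{i,t}$ coins and receives $d'_{i,t}$ coins in round $t$. A protocol is *financially fair* [1] if, in every execution and for every discount function $\eta$, the cost $\sum_t(d_{i,t}-d'_{i,t})\eta(t)$ is the same for all honest parties.

In the *multi-lock* functionality $\mathcal F^*_{\sf ML}$ [5], all parties atomically lock $(n-1)q$ coins each, under agreed predicates $\phi_1,\dots,\phi_n$. Party $\mathsf P_i$ recovers its deposit by publishing a witness for $\phi_i$ in a fixed round. Otherwise its deposit is divided equally among the others.

Theorem 1 uses the *staged multi-lock* $\mathcal F^*_{\sf SML}$ below, which belongs to the escrow family of [1]. A *label* is one of $\bot,\emptyset,\{1\},\dots,\{n\},[n]$, and is encoded in $O(\log n)$ bits. The label $\bot$ has no elements but is distinct from $\emptyset$. Each step takes place in a fixed round and accepts at most one post per party, of fixed format. Accepted posts are public.

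> **Lock.** Each party sends a verification key $vk$, an integer $R$ and $(n-1)q$ coins. Unless all $n$ requests arrive and agree, the coins are returned and the contract ends. Below, "signed" means valid under $vk$.
>
> **Select.** Each party may post a signed tuple $(\mathtt{cert},k)$ with $k\in[R]$. Let $K$ be the largest index posted. If there is none, set $K=0$ and skip the next two stages.
>
> **Open.** Each $\mathsf P_i$ must post a signed tuple $(\mathtt{key},K,i,w_i)$. If all do, parse $\bigoplus_i w_i$ as a label $L$ and a key $\kappa$, reading an invalid label as $\bot$. Otherwise skip the next stage.
>
> **Pad.** Each $\mathsf P_i$ with $i\in L$ must post a signed tuple $(\mathtt{pad},i,u_i)$ with $u_i\in\{0,1\}^m$. No other pad is accepted.
>
> **Settle.** If an obligatory post is missing, the party of least index that omitted one is the *defaulter*. Its deposit is divided equally among the others. All other deposits are returned.

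## III. A Penalty Protocol in the Plain Model

### A. Protocol Description

The parties open a sequence of ciphertexts off-chain, and the ledger releases the key of at most one. Early ciphertexts probably contain nothing, and late ones probably contain $y$. The simulator arranges for a single switch from the first kind to the second. Once the exchange has passed the switch, it can safely query $\mathcal F_f^*$. So only the ciphertext at the switch must be equivocated, and only that one needs an $m$-bit pad from the simulator. The adversary is unlikely to stop exactly there.

**Definition 1.** A *schedule* consists of numbers $0\le p_0\le\dots\le p_{R-1}=p_R=1$, with $p_0$ negligible, and distributions $\mu_1,\dots,\mu_R$ on labels. Writing $\delta_k=p_k-p_{k-1}$, we require

$$\mu_k(\bot)=1-p_k,\qquad \Pr_{L\leftarrow\mu_k}[\,j\in L\,]=\delta_k\quad\text{for all }j\in[n]. \tag{1}$$

In particular $\mu_R(\emptyset)=1$. We use two schedules, both with $\delta_k\le 1/r$ for all $k$. We ignore the negligible error incurred in sampling rational probabilities.

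*Schedule A.* Let $R=r+1$ and $p_k=\min(k/r,1)$. Put $\mu_k([n])=\delta_k$ and $\mu_k(\emptyset)=p_{k-1}$.

*Schedule B.* Fix an integer $\rho=\omega(\log\lambda)$ and let $R=r+n\rho+1$. Start from $p_R=p_{R-1}=1$ and set

$$p_{k-1}=p_k-\min(1/r,\;p_k/n)\qquad(k=R-1,\dots,1).$$

Put $\mu_k(\{j\})=\delta_k$ for each $j$, and $\mu_k(\emptyset)=p_k-n\delta_k\ge0$. At most $r$ steps of the recursion subtract $1/r$, and each other step multiplies by $1-1/n$. Hence $p_0\le e^{-\rho}$, which is negligible.

*The derived function.* On inputs $x_1,\dots,x_n$, the function $\tilde f$ does the following.

1. Compute $y=f(x_1,\dots,x_n)$. Sample signature keys $(vk,sk)$ and uniform pads $u_1,\dots,u_n\in\{0,1\}^m$.
2. For each $k\in[R]$, independently sample $L_k\leftarrow\mu_k$ and a key $\kappa_k$. Set
$$c_k=\begin{cases}\mathsf{Enc}(\kappa_k,0^m)&\text{if }L_k=\bot,\\ \mathsf{Enc}\big(\kappa_k,\;y\oplus\bigoplus_{i\in L_k}u_i\big)&\text{otherwise.}\end{cases}$$
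3. Let $M_{2k-1}=c_k$. Let $M_{2k}$ be a signature on $(\mathtt{cert},k)$, called *certificate $k$*.
4. Share each $M_t$ as $(M_{t,i})_{i\in[n]}$, and each pair $(L_k,\kappa_k)$ as $(w_{k,i})_{i\in[n]}$.
5. Give $\mathsf P_i$ the key $vk$ and the signed tuples $(\mathtt{msg},t,i,M_{t,i})$, $(\mathtt{key},k,i,w_{k,i})$ and $(\mathtt{pad},i,u_i)$, for all $t\in[2R]$ and $k\in[R]$.

*The protocol.* Each party proceeds as follows.

1. Call $\mathcal F_{\tilde f}$, and then lock with $(vk,R)$. If either step fails, output $\bot$.
2. In exchange round $t=1,\dots,2R$, send the signed share of $M_t$ to everybody. If all $n$ signed shares are present, reconstruct $M_t$. Otherwise leave the exchange for good.
3. In Select, which follows round $2R$ of the exchange, post the highest certificate reconstructed, if any. In Open and Pad, post what the contract requires.
4. Output $\bot$ if there is a defaulter, if $K=0$, if $L=\bot$, or if $c_K$ was not reconstructed. Otherwise output $\mathsf{Dec}(\kappa,c_K)\oplus\bigoplus_{i\in L}u_i$.

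**Theorem 1.** *Assume semantically secure encryption and unforgeable signatures as in Section II-B. For every $f$ and every polynomial $r\ge1$, the protocol UC-realizes $\mathcal F_f^*$ against $n-1$ static corruptions in the $(\mathcal F_{\tilde f},\mathcal F^*_{\sf SML})$-hybrid model. It is financially fair and uses five on-chain rounds and $O(n)$ transactions. Its script complexity is $O(n\lambda)$ when all parties are honest. Against every efficient adversary, its expected script complexity is at most*

$$O(n\lambda)+nm/r .$$

*(a) With Schedule A, it has $2r+3$ off-chain rounds and worst-case script complexity $nm+O(n\lambda)$.*

*(b) With Schedule B, it has $2r+2n\rho+3$ off-chain rounds and worst-case script complexity $m+O(n\lambda)$.*

### B. Analysis of Cryptographic Fairness

If nobody is corrupted, then $K=R$, $L=\emptyset$ and all parties output $y$. The ledger contents are independent of the inputs, so a run on dummy inputs simulates them. From now on some party is corrupted, and we fix an honest party $\mathsf P_j$. We set $K=0$ if the run ends before Select.

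*Coupled labels.* Draw a *switch* $\theta\in\{0,\dots,R\}$ with $\Pr[\theta=0]=p_0$ and $\Pr[\theta=k]=\delta_k$ for $k\ge1$. Then choose the labels as follows.

- For $k<\theta$, set $L_k=\bot$.
- For $k=\theta$, draw $L_k$ from $\mu_k$ conditioned on $j\in L_k$.
- For $k>\theta$, draw $L_k$ from $\mu_k$ conditioned on $L_k\ne\bot$ and $j\notin L_k$.

For fixed $k$, the three cases have probabilities $1-p_k$, $\delta_k$ and $p_{k-1}$. By (1), these are the $\mu_k$-probabilities of the three conditions. Thus each $L_k$ still has distribution $\mu_k$.

We say that $M_t$ is *released* if every honest party sends its share in exchange round $t$. In that case every honest party has reconstructed $M_1,\dots,M_{t-1}$.

*The simulator.* $\mathsf S$ emulates the honest parties and both hybrid functionalities, and holds the deposits of the corrupted parties.

1. It records the corrupted inputs to $\mathcal F_{\tilde f}$. It samples $\theta$, coupled labels, all keys, the shares $w_{k,i}$, the pads $u_i$ for $i\ne j$, and a uniform $z\in\{0,1\}^m$. It gives the corrupted parties their signed tuples, with uniform strings as their shares of each $M_t$. Tuples of honest parties are signed only when they are sent.
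2. If $M_t$ is being released, $\mathsf S$ computes $M_t$ at that moment and chooses the honest shares uniformly subject to the correct sum. The plaintext of $c_k$ is $0^m$ for $k<\theta$, is $z$ for $k=\theta$, and is $y\oplus\bigoplus_{i\in L_k}u_i$ for $k>\theta$. If $M_t$ is not released, the shares that are sent are uniform, and $M_t$ is never computed.
3. If $\mathsf P_j$ must post its pad, $\mathsf S$ sets $u_j=z\oplus y\oplus\bigoplus_{i\in L_\theta\setminus\{j\}}u_i$.
4. It queries $\mathcal F_f^*$ with the recorded inputs at the first of these events:
   - (Q1) $c_{\theta+1}$ is about to be released;
   - (Q2) Select ends with $K\ge\theta$;
   - (Q3) the contract finds a defaulter.
5. At settlement, it aborts if there is a defaulter. Otherwise it continues, provided that it has queried.

The simulator *fails* and stops if $\theta=0$. It also fails if $\mathsf Z$ presents a valid signature on a tuple that has not yet been signed.

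Let $\mathbf{Hyb}_0$ be the real execution. Let $\mathbf{Hyb}_1$ be the real execution with coupled labels, and let $\mathbf{Hyb}_2$ be the ideal execution.

**Lemma 1.** $\mathbf{Hyb}_0$ *and* $\mathbf{Hyb}_1$ *are indistinguishable.*

*Proof.* For $b\in\{0,1\}$ and $0\le k\le R$, let $G_{b,k}$ run $\mathbf{Hyb}_b$, but stop with output 0 as soon as $K$ is determined to differ from $k$. Then

$$\Pr[\mathbf{Hyb}_b=1]=\sum_{k=0}^R\Pr[G_{b,k}=1].$$

Fix $k'\ne k$. In $G_{b,k}$, the honest shares $w_{k',i}$ and their signatures are never used. The corrupted shares are uniform and independent of $(L_{k'},\kappa_{k'})$. This pair therefore affects the experiment only through $c_{k'}$.

By semantic security we may replace each $c_{k'}$ with $k'\neq k$, one at a time, by an encryption of $0^m$. The resulting experiment involves no label other than $L_k$, and no label at all if $k=0$. The label $L_k$ has distribution $\mu_k$ for both values of $b$. So $G_{0,k}$ and $G_{1,k}$ accept with negligibly different probabilities. Summing over the polynomially many $k$ proves the lemma. ∎

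**Lemma 2.** $\mathbf{Hyb}_1$ *and* $\mathbf{Hyb}_2$ *are indistinguishable.*

*Proof.* We first change the order of sampling in $\mathbf{Hyb}_1$. Any proper subset of the shares of $M_t$ is uniform, so $M_t$ and its honest shares can be generated as in step 2 of the simulator. For $\theta\ge1$, the pad $u_j$ occurs in $c_\theta$ and in no other ciphertext. We may therefore sample the plaintext $z$ of $c_\theta$ uniformly and define $u_j$ as in step 3. Each signature can be generated when it is first needed. None of this changes the distribution.

In the reordered experiment, failure has negligible probability. Indeed, $p_0$ is negligible, and the experiment can be run with a signing oracle, so the second kind of failure is a forgery. Without failure, all accepted shares and pads are genuine, and two facts hold.

- **(F1)** If $K\ge1$, every honest party holds $c_K$. Certificate $K$ is signed only when $M_{2K}$ is released, and by then every honest party has reconstructed $M_{2K-1}$.
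- **(F2)** If $c_{\theta+1}$ is released, then $K\ge\theta$. Every honest party then holds certificate $\theta$, and posts this certificate or a later one.

The messages of the reordered experiment use $y$ in only two places. One is the release of $c_k$ for $k>\theta$, which does not precede (Q1). The other is the posting of $u_j$, which requires $K=\theta$ and so follows (Q2). Hence $\mathsf S$ knows $y$ whenever it needs it, and produces the same messages.

It remains to compare the results of the honest parties. There are three cases.

- *There is a defaulter.* Honest parties hold every tuple that can be required of them, so the defaulter is corrupted. In both experiments, each honest party outputs $\bot$ and gains $q$.
- *There is no defaulter and $K\ge\theta$.* Then $L_K\ne\bot$, and by (F1) all honest parties decode $y$. The simulator has queried, and it continues.
- *There is no defaulter and $K<\theta$.* The honest parties output $\bot$ and gain nothing. By (F2), event (Q1) did not occur, so $\mathsf S$ never queried.

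Finally, $\mathsf S$ has the coins it needs. It queries only after a successful lock, when it holds $(n-h)(n-1)q\ge hq$ coins. If it continues, it recovers $hq$ coins and returns all deposits. After a default, the contract imposes on the corrupted parties a net loss of $(n-1)q-(n-h-1)q=hq$. This is exactly what $\mathsf S$ has paid. ∎

Lemmas 1 and 2 prove UC security.

### C. Analysis of Financial Fairness and Efficiency

Either all honest parties request the lock or none does. They deposit the same amount in the same round, and none of them is ever the defaulter. The contract makes identical payments to all other parties. So the honest parties have identical cash flows in every execution, and the protocol is financially fair.

The round counts are immediate. There are at most $4n$ posts, and apart from the pads each has $O(\lambda)$ bits. At most $|L|$ pads are accepted, which gives the worst case in (a). For (b), the label $[n]$ is never generated, and we let the contract treat it as invalid. Then at most one pad is ever accepted. If all parties are honest, no pad is posted.

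For the expectation, note that $L=L_K$ whenever Open is completed, unless a signature was forged. Stop the real execution at the end of Select. No honest key share has been used so far, so we may replace all ciphertexts by encryptions of $0^m$, as in Lemma 1. This changes the probability of each event $\{K=k,\ i\in L_k\}$ negligibly.

In the modified experiment, the selected index $K'$ is independent of the labels. With $L_0=\bot$, we obtain

$$\mathbb E|L_K|\le\sum_{k=1}^R\Pr[K'=k]\cdot n\delta_k+\mathrm{negl}(\lambda)\le \frac nr+\mathrm{negl}(\lambda).$$

Each pad has $m$ bits, and forgeries contribute negligibly to the expectation. This completes the proof of Theorem 1. ∎

## IV. A Penalty Protocol in the Random Oracle Model

### A. Protocol Description

Let $\mathsf H$ be a random oracle with outputs of $m+\lambda$ bits. It is local to the session, so the simulator can program it. Compact Ladder masks the output with an oracle value computed inside the MPC, which no circuit can do. We let the parties evaluate $\mathsf H$ themselves and verify their work by cut-and-choose.

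1. For $a\in[\lambda]$ and $b\in\{0,1\}$, party $\mathsf P_i$ samples a seed $s_{i,a,b}\in\{0,1\}^\lambda$ and computes $v_{i,a,b}=\mathsf H(i,a,b,s_{i,a,b})$. It sends $x_i$ and all pairs $(s_{i,a,b},v_{i,a,b})$ to $\mathcal F_{\hat f}$.
2. The function $\hat f$ shares $y$ as $y_1,\dots,y_n$. It samples a uniform matrix $G\in\mathbb F_2^{\lambda\times m}$ and uniform bits $e_{i,a}$. The pair with index $(i,a,e_{i,a})$ is *kept*, and the pair with index $(i,a,1-e_{i,a})$ is *checked*. It sets
$$D_{i,a}=(y_i,Gy_i)\oplus v_{i,a,e_{i,a}}.$$
It encrypts the list of kept seeds under a fresh key $\kappa$, obtaining $c$. It shares $\kappa$ as $\kappa_1,\dots,\kappa_n$ and computes a commitment $\gamma_i$ to each share.
3. Every party receives $G$, all $e_{i,a}$, all $D_{i,a}$, the checked pairs, $c$ and all $\gamma_i$. Party $\mathsf P_i$ also receives the opening of $\gamma_i$.
4. Each party verifies all checked pairs against $\mathsf H$. If the call aborted or a check fails, it outputs $\bot$. Otherwise it locks with $\mathcal F^*_{\sf ML}$, where $\phi_i$ accepts the openings of $\gamma_i$. If the lock succeeds, it redeems with its own opening.
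5. If all openings are published, each party recovers $\kappa$ and the kept seeds. For each $i$ it finds the first $a$ for which
$$D_{i,a}\oplus\mathsf H(i,a,e_{i,a},s_{i,a,e_{i,a}})$$
has the form $(z_i,Gz_i)$. It outputs $\bigoplus_i z_i$. In all other cases it outputs $\bot$.

The circuit for $\hat f$ has no oracle gates. The ledger is used exactly as in CML.

**Theorem 2.** *Assume semantically secure encryption and perfectly binding, computationally hiding commitments. For every $f$, this protocol UC-realizes $\mathcal F_f^*$ against $n-1$ static corruptions in the $(\mathcal F_{\hat f},\mathcal F^*_{\sf ML})$-hybrid model with a session-local programmable random oracle. It is financially fair and makes one call to each of the two functionalities. Its on-chain part is that of CML, with worst-case script complexity $O(n\lambda)$.*

Here, as for CML, the common list $\gamma_1,\dots,\gamma_n$ is counted once, since the atomic lock is a single joint transaction.

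### B. Analysis

**Lemma 3.** *In the real execution, the probability that all checks pass and all openings are published, but the honest parties do not output $y$, is at most $n(\lambda+1)2^{-\lambda}$.*

*Proof.* By perfect binding, the parties recover the true kept seeds. Fix the whole function $\mathsf H$ and the inputs to $\hat f$. This fixes the errors

$$\Delta_{i,a,b}=v_{i,a,b}\oplus\mathsf H(i,a,b,s_{i,a,b})$$

before $G$ and the bits $e_{i,a}$ are drawn.

For each $i$, at most one vector $(e_{i,a})_a$ makes all checked errors zero and all kept errors nonzero. Such a vector is drawn for some $i$ with probability at most $n2^{-\lambda}$.

A kept pair with error $(\Delta',\Delta'')\ne0$ passes the test in step 5 only if $G\Delta'=\Delta''$. This has probability at most $2^{-\lambda}$, and there are $n\lambda$ kept pairs.

Outside these events, if the checks pass, each $i$ has a kept pair with zero error, and only such pairs pass the test. Hence $z_i=y_i$ for all $i$. ∎

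*Proof of Theorem 2.* With no corruptions, the ledger contents are independent of the inputs and the output is $y$. Otherwise, fix an honest $\mathsf P_j$.

The simulator samples the bits $e_{i,a}$ in advance. It emulates the oracle, the honest parties and the two functionalities, with these changes.

1. It chooses $y_i$ for $i\ne j$, and all $D_{j,a}$, uniformly. It does not evaluate $\mathsf H$ at the $\lambda$ *kept points* $(j,a,e_{j,a},s_{j,a,e_{j,a}})$ of $\mathsf P_j$.
2. If the lock succeeds, it queries $\mathcal F^*_f$ and sets $y_j=y\oplus\bigoplus_{i\ne j}y_i$. It programs $\mathsf H$ at the $a$-th kept point to be $D_{j,a}\oplus(y_j,Gy_j)$. If the lock does not succeed, it never queries.
3. If all corrupted parties redeem, it continues. If $N\ge1$ of them do not, it aborts and raises the compensation of each honest party to $Nq$.

The corrupted deposits cover these payments. After the query, $\mathsf S$ can refund all but one corrupted party, because $hq\le(n-1)q$. If the last one redeems, it continues and recovers the rest. If $N$ parties default, the corrupted parties lose $Nhq$ in total, which is what $\mathsf S$ pays.

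Let $\mathsf{Bad}$ be the event that $\mathsf Z$ queries a kept point of $\mathsf P_j$ while the lock has not succeeded. In the real execution, until $\mathsf{Bad}$ or a successful lock, the oracle values at these points serve only as one-time pads in the strings $D_{j,a}$. Sampling those strings first and the oracle values afterwards gives the same joint distribution. So the real and ideal executions can be coupled to agree unless $\mathsf{Bad}$ or the event of Lemma 3 occurs.

To bound $\Pr[\mathsf{Bad}]$, consider the ideal execution, stopped if and when the lock succeeds. The commitment $\gamma_j$ is never opened in this experiment, so by hiding we may replace it by a commitment to zero. The other key shares are independent of $\kappa$, so we may then replace $c$ by an encryption of zeros. Both reductions know the seeds and can detect $\mathsf{Bad}$.

The kept seeds of $\mathsf P_j$ are now independent of the view of $\mathsf Z$. Each oracle query hits a kept point with probability at most $2^{-\lambda}$. Hence $\Pr[\mathsf{Bad}]$ is negligible, which proves security.

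All honest parties check the same data, so they all request the lock or none does. After a successful lock they all redeem in the same round and receive the same compensation. This proves financial fairness. ∎

## V. Theoretical Analysis of Script Complexity

### A. The Class of Protocols

Our lower bound covers protocols with the following resources.

- **A deterministic public ledger.** Its state, messages and payments are determined by the messages it has accepted, which all parties see. It creates no coins, and coins move only through it.
- **An off-chain functionality $\mathcal O$**, used in $r$ fixed rounds. It is efficient, may keep state, and has no link to the ledger. In each round it takes a message from every party and computes a reply for every party. An adversary controlling $n-1$ parties sees their replies first, and may then replace the honest party's reply by $\bot$.
- **Optionally**, input-independent correlated randomness handed out at the start, and a global random oracle. The environment can query this oracle directly. The simulator may observe the queries but cannot program the answers.

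The first item includes claim-or-refund transactions [4], both multi-lock functionalities and deterministic smart contracts. Data in a joint transaction that every party must submit identically may be counted once, since each party already knows it. The second item includes private channels, broadcast and MPC with abort, with messages of any polynomial length. In particular, the protocols of Theorem 1 belong to this class.

**Theorem 3.** *Let $m>\lambda$ and $f(x_1,\dots,x_n)=x_1\oplus\dots\oplus x_n$ on $m$-bit strings. Suppose that a protocol in this class UC-realizes $\mathcal F_f^*$ against $n-1$ static corruptions. Then there is a negligible function $\nu$ for which the following hold.*

*(i) Some efficient attack has expected script complexity at least $\dfrac{n(m-\lambda)}{r+1}-\nu(\lambda)$.*

*(ii) If the script complexity never exceeds $(g+1)(m-\lambda)$, for an integer $0\le g\le n-2$, then $(1-g/n)^{r+1}\le\nu(\lambda)$.*

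For large $\lambda$, part (ii) has three consequences.

- Taking $g=0$, the worst case always exceeds $m-\lambda$.
- Taking $g=n-2$, the worst case exceeds $(n-1)(m-\lambda)$ when $r$ is constant.
- Taking $g=1$ and $n\ge3$, a worst case of at most $2(m-\lambda)$ requires $r=\omega(n\log\lambda)$. So for long outputs the additional rounds of Schedule B are necessary.

### B. Proof of Theorem 3

Choose the inputs uniformly, and let $y$ be their XOR. For $0\le k\le r$, let $E_k$ be the experiment in which all parties run the prescribed code, but every reply of $\mathcal O$ after its $k$-th round is replaced by $\bot$. Thus $E_r$ is the honest execution.

For every $j$, the experiment $E_k$ is a legal attack in which only $\mathsf P_j$ is honest. The adversary runs the other parties, feeds them $\bot$ after round $k$, and blocks the replies to $\mathsf P_j$ after round $k$.

Let $\varepsilon$ be a negligible bound on the advantage of all environments used below. A single bound exists because environments are non-uniform. Let $a_{j,k}$ be the probability that $\mathsf P_j$ outputs $y$ in $E_k$, and put $a_{j,-1}=0$. Security with no corruptions gives

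$$a_{j,r}\ge1-\varepsilon. \tag{2}$$

In the ideal world, an honest party never loses coins. So each party ends $E_k$ with a net loss with probability at most $\varepsilon$. The ledger creates no coins, so one party can gain only if another loses. Hence

$$\Pr[\mathsf P_j\text{ ends }E_k\text{ with a net gain}]\le(n-1)\varepsilon. \tag{3}$$

Call $\mathsf P_j$ *short* if $|B_j|\le m-\lambda$, and *long* otherwise. Let $W_{j,k}$ be the event, in $E_k$, that $\mathsf P_j$ is short and some other party outputs $y$. Put $\xi=(n+3)\varepsilon+n2^{1-\lambda}$.

**Lemma 4.** *For all $j\in[n]$ and $0\le k\le r$, we have $\Pr[W_{j,k}]\le a_{j,k-1}+\xi$.*

*Proof.* First let $k=0$. Fix the setup, the oracle, and the inputs and random tapes of the parties other than $\mathsf P_j$. Their outputs are then functions of $B_j$, while $y$ is still uniform. There are fewer than $2^{m-\lambda+1}$ short strings $B_j$. They yield fewer than $n2^{m-\lambda+1}$ candidate outputs, so $\Pr[W_{j,0}]\le n2^{1-\lambda}$.

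Now let $k\ge1$. We use three environments that corrupt everybody except $\mathsf P_j$ and run the corrupted parties' code themselves. They treat missing or malformed messages as $\bot$. They compute the ledger's messages to these parties from a private copy of the ledger, fed with those parties' messages and the announced posts of $\mathsf P_j$. In the real world the copy agrees with the ledger.

The three environments behave identically up to a *checkpoint*. This is the moment in off-chain round $k$ when they have obtained the corrupted parties' replies, but have not yet decided on the reply to $\mathsf P_j$. They then proceed as follows.

- $\mathsf Z_{\rm on}$ completes $E_r$. It accepts if $\mathsf P_j$ outputs $y$.
- $\mathsf Z_{\rm back}$ discards the replies of round $k$, blocks the reply to $\mathsf P_j$, and completes $E_{k-1}$. It accepts if $\mathsf P_j$ outputs $y$ or has a net gain.
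- $\mathsf Z_{\rm cut}$ completes $E_k$. It accepts if the announced posts of $\mathsf P_j$ are short and some corrupted party outputs $y$.

In the ideal world, let $Q$ be the event that the simulator has queried by the checkpoint. Split it into $Q^+$, where the answer was $y$, and $Q^-$, where it was not. These events have the same probabilities under all three environments.

On $Q^-$, the party $\mathsf P_j$ cannot output $y$. Security against $\mathsf Z_{\rm on}$ and (2) give

$$\Pr[Q^-]\le2\varepsilon.$$

On $Q^+$, the party $\mathsf P_j$ receives $y$ or a compensation. Security against $\mathsf Z_{\rm back}$ and (3) give

$$\Pr[Q^+]\le a_{j,k-1}+n\varepsilon.$$

Finally, consider $\mathsf Z_{\rm cut}$ in the ideal world. Fix the oracle, the inputs other than $x_j$, and the random tapes of the simulator and of the emulated parties. Before it queries, the simulator receives nothing that depends on $x_j$. The fixed values therefore determine whether $Q$ occurs. If it does not, they also determine the states of the emulated parties at the checkpoint, including their replies in round $k$.

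After the checkpoint, these parties receive only $\bot$ from $\mathcal O$, answers from the fixed oracle, and messages from the ledger copy. Their outputs are thus functions of $B_j$, while $y$ is uniform. The count from the case $k=0$ applies. So $\mathsf Z_{\rm cut}$ accepts in the ideal world with probability at most $\Pr[Q]+n2^{1-\lambda}$.

In the real world it accepts with probability $\Pr[W_{j,k}]$. Hence

$$\Pr[W_{j,k}]\le\varepsilon+\Pr[Q^+]+\Pr[Q^-]+n2^{1-\lambda}\le a_{j,k-1}+\xi.\qquad∎$$

Write $A_k=\sum_j a_{j,k}$. Then $A_{-1}=0$ and $A_r\ge n(1-\varepsilon)$.

*Proof of (i).* Let $\ell_k$ be the expected number of long parties in $E_k$. Take indices modulo $n$. If $\mathsf P_{j+1}$ outputs $y$, then either $\mathsf P_j$ is long or $W_{j,k}$ occurs. Summing over $j$ and applying Lemma 4 gives

$$A_k\le A_{k-1}+\ell_k+n\xi .$$

Summing over $k=0,\dots,r$ shows that some $k$ has $\ell_k\ge n(1-\varepsilon)/(r+1)-n\xi$. Each long party contributes more than $m-\lambda$ bits, so $E_k$ is the required attack.

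*Proof of (ii).* By hypothesis, at most $g$ parties are long in any run. Put $\beta=1-g/n$. In a run of $E_k$, let $N$ parties output $y$, and let $N'$ of the events $W_{j,k}$ occur.

If $N\ge2$, then $W_{j,k}$ holds for every short $\mathsf P_j$, so $N'\ge n-g\ge\beta N$. If $N=1$, then $N'\ge n-1-g\ge1$. Thus $N'\ge\beta N$ always. Taking expectations and applying Lemma 4 gives

$$\beta A_k\le A_{k-1}+n\xi .$$

Since $\beta\le1$, induction gives $\beta^{r+1}A_r\le(r+1)n\xi$. Therefore $\beta^{r+1}\le(r+1)\xi/(1-\varepsilon)$, which is negligible. ∎

## VI. Conclusions and Open Problems

### A. Lessons Learnt

Over a deterministic public ledger, and without a programmable oracle, a general-purpose UC penalty protocol must sometimes publish nearly $m$ bits. Long posts can nevertheless be made rare under every efficient attack, at no cost in security or financial fairness. For long outputs, expected script complexity $O(n\lambda)$ takes $\Theta(m/\lambda)$ off-chain rounds. A programmable oracle removes both the long posts and the additional rounds.

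### B. Open Problems

*Stateless ledgers.* Theorem 1 relies on a contract that remembers the highest certificate. We do not know whether the same trade-off can be reached with $\mathcal F^*_{\sf ML}$ or claim-or-refund transactions alone.

*The exact constant.* As a function of the number of off-chain rounds, the leading terms of our upper and lower bounds on the expected cost differ asymptotically by a factor of two.

*Stronger settings.* We have not treated adaptive corruptions or reactive functionalities.
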